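# Exact sampling from Poisson kernels of convex bodies: a threshold at curvature ratio two

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Poisson kernel-based distribution (PKBD) is the exit distribution of Brownian motion from a ball. It can be sampled exactly with a number of vector operations that depends neither on the dimension nor on the concentration. We study how far this property extends to other shapes. A convex body in $\mathbb R^d$, $d\ge3$, is known to have radii of curvature in $[1,\kappa]$ and is accessed by ray queries, each returning a boundary point and its normal. For fixed $\kappa<2$ we construct an exact sampler for the exit distribution whose expected number of queries is bounded uniformly in the dimension, the body and the starting point. For fixed $\kappa>2$ no such sampler exists, and the optimal worst-case expected number of queries has order $\log d$. The lower bound is attained on a ball, so the hard target is the PKBD itself. At $\kappa=2$ we obtain only the upper bound $O(\log d)$.

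**Keywords and phrases:** Exact sampling, rejection sampling, Poisson kernel, harmonic measure, convex bodies, query complexity.

## 1. Introduction

The Poisson kernel of the ball was proposed as a model for directional data by Golzy and Markatou (2020), together with a rejection sampler. Sablica, Hornik and Leydold (2023) gave two better samplers. The first uses angular central Gaussian envelopes. Its rejection constant tends to 2 as the concentration $\rho$ tends to 1, stays bounded when $d(1-\rho)$ is fixed, and has order $\sqrt d$ for fixed $0<\rho<1$. The second needs $O(d)$ operations per draw after a setup. Sablica and Hornik (2026) removed both rejection and setup by choosing an endpoint of a random chord, a construction rooted in a theorem of Malmheden (1934). For the ball the order of the cost is thus optimal, and two boundary points suffice for one draw.

Every convex body has a Poisson kernel, which describes where Brownian motion leaves it. The standard generator in this generality is the walk on spheres of Muller (1956). It stops near the boundary and is therefore approximate. For convex domains, Beznea et al. (2022) obtain accuracy $\varepsilon$ with $O(d\log(d/\varepsilon))$ steps. This raises the question whether an exact sampler with a dimension-free number of steps is peculiar to the ball.

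We answer this question for bodies that are accessed by ray queries and have radii of curvature in a known interval $[1,\kappa]$, $\kappa\ne2$. We first construct an exact sampler with rejection constant 2. For $\kappa<2$ it needs $O(1)$ queries and $O(d)$ other operations on average. For $\kappa\ge2$ it needs $O(\log(2+d\delta))$ queries, where $\delta$ is the distance from the starting point to the boundary. The constants depend only on $\kappa$. We then show that for $\kappa>2$ the logarithm cannot be removed. Every sampler that is exact on the whole class needs order $\log(d(1-\rho))$ queries, once $d(1-\rho)$ is large, when the body happens to be a ball of fixed radius in $(2,\kappa)$.

Several ingredients are known. Our envelope comes from the jump relation for the double layer potential, which also underlies the walk on the boundary (Sabelfeld and Simonov, 1994). Off-centered steps appear in Hwang, Hong and Kim (2015). Liao, Wu and Li (2026) use rejection to sample steps conditioned on an exit point. Drawing the time of the next exceptional random number in advance is the record-breaker device used by Blanchet, Chen and Dong (2017). The lower bound exploits that exactness constrains an algorithm on very rare events, as in Keane and O'Brien (1994). It uses perturbations on many scales, as Chewi et al. (2022) do for log-concave densities.

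The proofs are collected in Appendix A.

## 2. Poisson kernel distributions

Let $d\ge3$ and $\kappa\ge1$, and write $B(q,R)$ for the open ball with center $q$ and radius $R$. Let $\mathcal K_{d,\kappa}$ be the class of compact convex sets $K\subset\mathbb R^d$ with $C^1$ boundary such that

$$B_y:=B(y-n_y,1)\subset K\subset \overline B(y-\kappa n_y,\kappa)\qquad\text{for all }y\in\partial K,\tag{1}$$

where $n_y$ is the outer unit normal. By Blaschke's rolling theorem, a $C^2$ convex body satisfies (1) exactly when its principal radii of curvature lie in $[1,\kappa]$ (Schneider, 2014, Section 3.2). Unless stated otherwise, $c$ and $C$ are positive constants depending only on $\kappa$, which may change from line to line.

For $x$ in the interior of $K$, let $\delta(x)$ be its distance to $\partial K$. Let $W$ be Brownian motion started at $x$ and $\tau$ its hitting time of $\partial K$. The *Poisson kernel distribution* $P_{K,x}$ is the law of $W_\tau$.

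For the unit ball and $x=\rho\mu$ with $\|\mu\|=1$, this is the PKBD. Its density with respect to the uniform distribution $\upsilon_d$ on $\mathbb S^{d-1}$ is $(1-\rho^2)\|y-\rho\mu\|^{-d}$. Since $y_i$ and $y_iy_j-1_{\{i=j\}}\|y\|^2/d$ are harmonic, a PKBD vector $Y$ satisfies

$$\mathrm E\,Y=\rho\mu,\qquad \operatorname{Cov}(Y)=\frac{1-\rho^2}{d}\,I.\tag{2}$$

We will use the *chord sampler* (Sablica and Hornik, 2026, Theorem 1). Let a uniformly directed line through an interior point $u$ of a ball meet the sphere in $v_+$ and $v_-$, and write $u=\pi_+v_++\pi_-v_-$ with $\pi_++\pi_-=1$. Choosing $v_\pm$ with probability $\pi_\pm$ gives the Poisson kernel distribution of the ball from $u$. For a half-space, the single intersection point has the Poisson kernel (Cauchy) distribution.

A *ray query* specifies a directed line. The answer is the last point $y$ of $K$ on this line together with $n_y$, or the information that the line misses $K$. A *sampler* is a randomized algorithm that receives $d$, $\kappa$ and $x$, makes adaptive ray queries, and halts almost surely. It is *exact* if its output has law $P_{K,x}$ for every $K\in\mathcal K_{d,\kappa}$ and every interior point $x$. When we count other operations, real arithmetic, comparisons, elementary functions, and uniform and normal variates have unit cost.

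## 3. Simulating with ray envelopes

For $y\in\partial K$ and $u\in K\setminus\{y\}$ put

$$h_y(u)=\frac{\langle y-u,n_y\rangle}{\|u-y\|^d},\qquad r_y(u)=\frac{\|u-y\|^2}{2\langle y-u,n_y\rangle},$$

and set $h_y(y)=r_y(y)=0$. The function $h_y$ is positive and harmonic in the interior of $K$. The number $r_y(u)$ is the radius of the sphere through $u$ that is tangent to $\partial K$ at $y$, so $r_y\le\kappa$ by (1).

Let $\sigma$ be surface measure divided by the area of $\mathbb S^{d-1}$. By the solid angle formula, a uniformly directed ray from $x$ hits $\partial K$ in a point with law

$$V_x(dy)=h_y(x)\,\sigma(dy).$$

**Proposition 1.** *Let $a(u,y)=1-\mathrm E_u h_y(W_\tau)/h_y(u)$ for $u\in K\setminus\{y\}$, and $a(y,y)=1$. Then $0\le a\le1$, and $a(u,y)\to0$ as $u$ tends to a point of $\partial K\setminus\{y\}$. Moreover,*

$$P_{K,x}(dy)=2a(x,y)\,V_x(dy).$$

Thus $V_x$ is an envelope with rejection constant 2 in every dimension. However, we cannot evaluate the acceptance probability $a(x,y)$. The next section generates an event with this probability instead.

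## 4. Simulating the acceptance decision

Fix $y\in\partial K$. We walk from ball to ball under the Doob transform by $h_y$, and accept $y$ if the walk ends there. After an inversion at $y$, each step is again a choice between the endpoints of a chord.

Let $D=B(q,1)\subset K$ and $u\in D$. Put

$$s=\|u-y\|,\quad m=1-\|u-q\|^2,\quad \beta=\frac{\|y-q\|^2-1}{s^2}\ge0,\quad g=\beta(u-y)+y-q.$$

Expanding the square gives $\|g\|^2=1-\beta m$. Let $\theta$ be a uniform unit vector, with its sign chosen so that $b=\langle g,\theta\rangle\ge0$. The roots of $\beta\lambda^2+2b\lambda-m$ are

$$\lambda_+=\frac{m}{b+\sqrt{b^2+\beta m}},\qquad \lambda_-=-\frac{b+\sqrt{b^2+\beta m}}{\beta}.$$

Define

$$v_\pm=y+s^2\frac{u-y+\lambda_\pm\theta}{\|u-y+\lambda_\pm\theta\|^2},\qquad
p_+=\frac{|\lambda_-|}{\lambda_++|\lambda_-|}\left(1-\frac{\lambda_+\langle\theta,n_y\rangle}{\langle y-u,n_y\rangle}\right).\tag{3}$$

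A *step in $D$* moves to $v_+$ with probability $p_+$ and to $v_-$ otherwise. The case $\beta=0$ occurs exactly when $D=B_y$. There we read $\lambda_-=-\infty$, which gives $v_-=y$ and $p_+=r_y(u)$.

**Proposition 2.** *We have $0\le p_+\le1$. On $\partial D\setminus\{y\}$, the result $v$ of a step has law $h_y(v)P_{\overline D,u}(dv)/h_y(u)$. Each of the functions $a(\cdot,y)$, $r_y$ and $\|\cdot-y\|^d$ satisfies $\mathrm Ef(v)=f(u)$.*

A suitable ball is found with one query. Fix a point $o$ with $B(o,1)\subset K$. For an interior point $u$, let $z$ be the point where the ray from $o$ through $u$ leaves $K$ (any ray if $u=o$), and write $u=z+\ell(o-z)$. Let $D(u)$ be the unit ball with center

$$q(u)=\begin{cases}z-n_z,&\ell\le1/(4\kappa^2),\\ (1-\ell)(z-n_z)+\ell o,&\text{otherwise.}\end{cases}\tag{4}$$

Lemma 1 in the appendix shows that $u\in D(u)\subset K$. Define

$$m(u)=1-\|u-q(u)\|^2,\qquad \xi(u)=m(u)\left(d+\|u-y\|^{-2}\right),$$

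and put $m(u)=\xi(u)=0$ on $\partial K\setminus\{y\}$. Let $r_0=(2+\kappa)/4$ if $\kappa<2$, and $r_0=1/2$ otherwise. From an interior point $u$, *the walk* makes a step in $B_y$ if $r_y(u)\le r_0$, and a step in $D(u)$ otherwise. Points of $\partial K$ are absorbing.

The walk may approach $\partial K$ without reaching it. To recognize this in finite time, we drive each step by independent uniform variables $U_1,U_2,U_3$ and a uniform unit vector $e\perp g$. We take

$$\theta=\theta_1\frac g{\|g\|}+\sqrt{1-\theta_1^2}\,e,\qquad \theta_1=\sqrt{1-(1-U_1)^{2/(d-2)}}\,\sin\frac{\pi U_2}2,$$

with an arbitrary axis if $g=0$, and choose $v_-$ when $U_3<1-p_+$. This $\theta$ has the required law, because the sum of two squared coordinates of a uniform unit vector is $\mathrm{Beta}(1,d/2-1)$.

Call a step *$\eta$-regular* if $U_1,U_2,U_3\ge\eta$. Note that

$$U_1,U_2\ge\eta\quad\Longrightarrow\quad \theta_1\ge U_2\sqrt{U_1/d}\ge\eta^2/\sqrt d.\tag{5}$$

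Number the coming steps $j=0,1,\dots$ and let $\eta_j=1/(2^{j+1}+2)$. Let $J$ be the first $j$ for which step $j$ is not $\eta_j$-regular. The product of the factors $1-\eta_j$ telescopes, so

$$\Pr(J\ge n)=\left(\frac{1+2^{-n}}2\right)^3,\qquad \Pr(J=\infty)=\frac18.\tag{6}$$

We can draw $J$ first, by inversion. Given $J<\infty$, the triple $(U_1,U_2,U_3)$ is uniform on $[\eta_j,1]^3$ at each step $j<J$. At step $J$ it is uniform on $[0,1]^3\setminus[\eta_J,1]^3$, a union of three boxes.

Put $\xi_*=2^{-18}(1-r_0)/\kappa^2$. We will show that if $\xi(u)\le\xi_*$ and $J=\infty$, the walk converges to a boundary point other than $y$. This leads to Algorithm 1.

**Algorithm 1** Acceptance test for $y$, started at $u$

1. If $u=y$, accept. If $u\in\partial K\setminus\{y\}$, reject.
2. If $\xi(u)>\xi_*$, update $u$ by one step of the walk and go to 1.
3. Sample $J$ from (6). If $J=\infty$, reject.
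4. Update $u$ by $J+1$ steps of the walk, with uniforms conditioned on $J$, and go to 1.

**Proposition 3.** *For every $y\in\partial K$ and every interior point $u$, Algorithm 1 accepts with probability $a(u,y)$. Its expected number of steps is at most $C(1+d\|u-y\|^2)^2$.*

## 5. The generator and its cost

Algorithm 2 combines the envelope with the test. Each step takes one query and $O(d)$ other operations.

**Algorithm 2** Generator for $P_{K,x}$ using ray envelopes

1. Query any line through $x$ to obtain $y_0$, and set $o=y_0-n_{y_0}$.
2. Set $N=0$ if $\kappa<2$, and $N=\lceil16\kappa^2\log(1+d\,m(x))\rceil$ otherwise.
3. Sample $y\sim V_x$ and set $u=x$.
4. Repeat $N$ times: if $u\notin\partial K$, update $u$ by a step in $D(u)$.
5. Run Algorithm 1 from $u$. Return $y$ if it accepts, and go to 3 otherwise.

**Theorem 1.** *Let $1\le\kappa<2$. Algorithm 2 is exact. For all $d\ge3$, $K\in\mathcal K_{d,\kappa}$ and interior points $x$, it uses on average at most $C$ queries and $Cd$ other operations.*

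**Theorem 2.** *Let $\kappa\ge2$. Algorithm 2 is exact. For all $d\ge3$, $K\in\mathcal K_{d,\kappa}$ and interior points $x$, it uses on average at most $C\log(2+d\delta(x))$ queries and $Cd\log(2+d\delta(x))$ other operations.*

For example, consider an ellipsoid whose longest and shortest axes have ratio $A$. After scaling, it belongs to $\mathcal K_{d,A^3}$, and in principal coordinates a query costs $O(d)$ operations. Its Poisson kernel distribution can therefore be sampled exactly in $O(d\log d)$ expected operations for fixed $A$, and in $O(d)$ for fixed $A<2^{1/3}$.

## 6. A lower bound

The restriction $\kappa<2$ in Theorem 1 reflects a limit on all samplers. The limit persists if the output density may exceed the target by a constant factor.

**Theorem 3.** *Let $2<R<\kappa$ and $\Lambda\ge1$. Consider a sampler whose output law is at most $\Lambda P_{K,x}$ for every $K\in\mathcal K_{d,\kappa}$ and every interior point $x$. For $K=\overline B(0,R)$ and $x=R\rho\mu$, where $0\le\rho<1$ and $\|\mu\|=1$, its expected number of queries is at least*

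$$c\log\frac{d(1-\rho)}{\Lambda}-C,$$

*where $c,C>0$ depend only on $R$ and $\kappa$.*

Here $\delta(x)=R(1-\rho)$, so for $\Lambda=1$ and large $d(1-\rho)$ the bound matches Theorem 2.

**Corollary 1.** *Let $Q_{d,\kappa}$ be the infimum, over exact samplers, of the worst-case expected number of queries on $\mathcal K_{d,\kappa}$. For fixed $\kappa$ and $d\to\infty$,*

$$Q_{d,\kappa}=O(1)\quad\text{if }1\le\kappa<2,\qquad Q_{d,\kappa}=\Theta(\log d)\quad\text{if }\kappa>2.$$

The value 2 has a geometric explanation. By (2), the projection $\langle Y,\mu\rangle$ of a PKBD vector concentrates at $\rho$. In high dimensions, Brownian motion in a ball of radius $R$ therefore approaches its exit point $y$ along the sphere with diameter $[0,y]$, which has radius $R/2$. For $R<2$ this sphere lies within $\overline B_y$, which is known to belong to $K$. For $R>2$ an admissible dent in the boundary can block the approach at any distance from $y$ between the orders $d^{-1/2}$ and $\sqrt{1-\rho}$. The sampler has to inspect each of these scales.

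## 7. Conclusions

Exact sampling with a dimension-free expected number of ray queries extends from the ball to $\mathcal K_{d,\kappa}$ for every $\kappa<2$ (Theorem 1), and for no $\kappa>2$ (Theorem 3). Above the threshold, the optimal cost on a ball of radius $R\in(2,\kappa)$ is logarithmic in $d(1-\rho)$. The same quantity governs the rejection constant in Theorem 4 of Sablica, Hornik and Leydold (2023).

We do not know whether $Q_{d,2}$ is bounded. The lower bound concerns the query model. It does not apply to a body given by a formula, or to approximation in total variation. The constants in the algorithms were chosen for ease of proof and have not been tuned or tested numerically.

## Appendix A: Proofs

**Proof of Proposition 1.** Before time $\tau$, $h_y(W)$ is a positive local martingale. Fatou's lemma gives $\mathrm E_uh_y(W_\tau)\le h_y(u)$, so $0\le a\le1$. Boundary points of a convex body are regular, so $P_{K,u}$ converges weakly to the point mass at $z$ as $u\to z\in\partial K$. If $z\neq y$, then $\liminf\mathrm E_uh_y(W_\tau)\ge h_y(z)>0$, and hence $a(u,y)\to0$.

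For continuous $f$ on $\partial K$, the function $F(u)=2\int f\,dV_u$ is bounded and harmonic. Let $u\to z\in\partial K$, and consider the endpoint of the ray from $u$ in direction $\theta$. If $\langle\theta,n_z\rangle>0$, it tends to $z$. If $\langle\theta,n_z\rangle<0$, it tends to the other end of the chord from $z$. By dominated convergence and the solid angle formula,

$$F(u)\to f(z)+2\int f(y)h_y(z)\,\sigma(dy).$$

The bounded martingale $F(W)$ now gives

$$2\int f(y)h_y(x)\,\sigma(dy)=\mathrm E_xf(W_\tau)+2\int f(y)\,\mathrm E_xh_y(W_\tau)\,\sigma(dy),$$

which is the claimed identity. □

**Proof of Proposition 2.** Translate so that $y=0$. Write $v^*=v/\|v\|^2$ and $t(w)=-2\langle w,n_y\rangle$. Then

$$t(v^*)=1/r_y(v),\qquad 2h_y(v)=\|v\|^{2-d}\,t(v^*).$$

Inversion maps $D$ onto $D^*=\{F>0\}$, where $F(w)=2\langle q,w\rangle-1-\beta s^2\|w\|^2$. This is a ball of radius $1/(\beta s^2)$, or a half-space if $\beta=0$. In both cases its Poisson kernel with respect to $\sigma$ is $F(u^*)\|u^*-w\|^{-d}$. Direct expansion gives

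$$s^2F(u^*+\lambda\theta/s^2)=m-2b\lambda-\beta\lambda^2.$$

Hence $F(u^*)=m/s^2$, and $v_\pm^*=u^*+\lambda_\pm\theta/s^2$ are the endpoints of a uniformly directed chord of $D^*$ through $u^*$.

We have $P_{\overline D,u}(dv)=m\|u-v\|^{-d}\sigma(dv)$. Also $\|u^*-v^*\|=\|u-v\|/(s\|v\|)$ and $\sigma(dv^*)=\|v\|^{2-2d}\sigma(dv)$. Therefore

$$(\|v\|/s)^{2-d}P_{\overline D,u}(dv)=F(u^*)\|u^*-v^*\|^{-d}\sigma(dv^*).\tag{7}$$

So the claimed law corresponds to the Poisson kernel distribution of $D^*$, weighted by $t(v^*)/t(u^*)$. By the chord sampler, it is obtained by giving $v_\pm$ the nonnegative weights $\pi_\pm t(v_\pm^*)/t(u^*)$. The first weight is $p_+$. For $\beta>0$ the weights sum to one, because $t$ is linear. For $\beta=0$ the only finite endpoint has weight $r_y(u)<1$, and the remaining mass goes to $y$.

Consequently $\mathrm Ef(v)=\int fh_y\,dP_{\overline D,u}/h_y(u)$ whenever $f\ge0$ and $f(y)=0$. For $f=1-a(\cdot,y)$ this equals $f(u)$ by the strong Markov property. For $f=r_y$ it equals $f(u)$ because (7) is a probability measure. For $f=\|\cdot-y\|^d$ it equals $f(u)$ because $fh_y$ is affine. □

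**Lemma 1.** *For an interior point $u$ and $D=D(u)$, we have $u\in D\subset K$, $\ell\le m$, $\beta\le C$ and*

$$\delta(u)\le\|u-z\|\le2\kappa m,\qquad m\le2\delta(u).\tag{8}$$

*In the first case of (4) we also have, for all $v\in\partial D$,*

$$\beta\le\frac{\|z-y\|^2}{s^2},\qquad \|g-n_y\|\le\beta s+2\|z-y\|,\qquad \delta(v)\le\frac{\|v-z\|^2}2.\tag{9}$$

**Proof.** Convexity gives $D\subset K$. We have $\|z-o\|\le2\kappa$, and $\langle z-o,n_z\rangle\ge1$ because $o+n_z\in K$. In the first case of (4),

$$m=2\ell\langle z-o,n_z\rangle-\ell^2\|z-o\|^2\ge2\ell-4\kappa^2\ell^2\ge\ell.$$

In the second case $m=2\ell-\ell^2\ge\ell$. Thus $u\in D$ and $\|u-z\|\le2\kappa\ell\le2\kappa m$. Also $m\le2(1-\|u-q\|)\le2\delta(u)$, which proves (8).

In the first case,

$$0\le\beta s^2=\|z-y\|^2-2\langle z-y,n_z\rangle\le\|z-y\|^2.$$

Since $y-n_y+n_z\in K$, we get $1-\langle n_y,n_z\rangle\le\langle z-y,n_z\rangle\le\|z-y\|^2/2$, that is, $\|n_z-n_y\|\le\|z-y\|$. The rest of (9) follows from

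$$g-n_y=\beta(u-y)+(y-z)+(n_z-n_y),\qquad \delta(v)\le\langle z-v,n_z\rangle=\|v-z\|^2/2.$$

Finally, $\delta(u)\le s$. In the first case (8) gives $\|z-y\|\le(1+4\kappa)s$, so $\beta\le C$. In the second case $s\ge m/2\ge1/(8\kappa^2)$ and $\|y-q\|\le2\kappa$, so again $\beta\le C$. □

**Lemma 2.** *Let $0<\eta\le1/4$, and let $u$ be an interior point with $\xi(u)\le(4\eta)^5\xi_*$. Then $r_y(u)>r_0$. If the next step of the walk is $\eta$-regular, its result $v$ satisfies*

$$\|v-u\|\le\eta\|u-y\|,\qquad \xi(v)\le\xi(u)/32.$$

**Proof.** Write $m=m(u)$ and $\xi=\xi(u)$, so that $\xi\le(1-r_0)\eta^5/(256\kappa^2)$. Each of $md$, $m/s^2$ and $2m\sqrt d/s$ is at most $\xi$.

If $r_y(u)\le r_0$, then $u\in B_y$ and

$$2\delta(u)\ge1-\|u-y+n_y\|^2=s^2(1/r_y(u)-1)\ge s^2(1-r_0).$$

By (8) this gives $\xi\ge(1-r_0)/(4\kappa)$, a contradiction. So the step is made in $D(u)$.

As $\ell\le m\le\xi$, the first case of (4) applies. Also $\|u-z\|\le2\kappa m\le s$, so $\|z-y\|\le2s$. Now (9) gives $\beta\le4$ and $\|g-n_y\|\le8s$, and $\|g\|^2=1-\beta m\ge1/4$. By (5), a regular step has $b\ge\eta^2/(2\sqrt d)$. Thus

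$$\lambda_+\le\frac m{2b}\le\frac{m\sqrt d}{\eta^2}\le\frac{\xi s}{2\eta^2}\le\frac{\eta s}2.$$

We have $|\lambda_-|\ge2b/\beta$, $|\langle\theta,n_y\rangle|\le b+8s$ and $\langle y-u,n_y\rangle\ge s^2/(2\kappa)$. Substituting in (3),

$$1-p_+\le\frac{\beta m}{4b^2}+\frac{2\kappa\lambda_+(b+8s)}{s^2}\le\frac{4\xi}{\eta^4}+\kappa\xi+\frac{8\kappa\xi}{\eta^2}\le\eta.$$

Hence $v=v_+$, and

$$\|v-u\|=\frac{s\lambda_+}{\|u-y+\lambda_+\theta\|}\le2\lambda_+\le\eta s.$$

By (8) and (9),

$$m(v)\le\|v-z\|^2\le(2\lambda_++2\kappa m)^2\le16\kappa^2m^2d/\eta^4.$$

Since $\|v-y\|\ge3s/4$, we conclude that $\xi(v)\le32\kappa^2\xi^2/\eta^4\le\xi/32$. □

**Proof of Proposition 3.** Let $X_0=u,X_1,\dots$ be the infinite walk, driven by independent variables. Call an execution of lines 3 and 4 a *block*. The event $\{J=j\}$ depends only on the next $j+1$ triples of uniforms, so blocks start and end at stopping times. We may therefore couple the algorithm with $(X_n)$ so that it executes an initial segment of this walk. We count three kinds of steps.

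*Steps in blocks.* Each block ends the algorithm with probability at least $1/8$. By (6), $\mathrm E[(J+1)1_{\{J<\infty\}}]$ is finite. Hence the expected number of these steps is at most $C$.

*Steps from points with $r_y\le r_0$.* Each reaches $y$ with probability at least $1-r_0$, so their expected number is at most $1/(1-r_0)$.

*Active steps.* All remaining steps start at an interior point with $r_y>r_0$ and $\xi>\xi_*$. We claim that such a step, from $X_n$ at distance $s$ from $y$, satisfies

$$\mathrm E\left[(r_y(X_{n+1})-r_y(X_n))^2\mid X_n\right]\ge c(1+ds^2)^{-2}.\tag{10}$$

The variable $|\langle\theta,n_y\rangle|$ has the law of $\theta_1$. By (5) it is at least $1/(16\sqrt d)$ with probability at least $9/16$. By Chebyshev's inequality, $b\le2/\sqrt d$ with probability at least $3/4$. Both hold with probability at least $5/16$, and then $\beta\le C$ gives $\lambda_+\ge cm\sqrt d/(1+\sqrt{md})$. As $|\lambda_-|\ge\lambda_+$, both endpoints satisfy

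$$\left|\frac1{r_y(v_\pm)}-\frac1{r_y(X_n)}\right|=\frac{2|\lambda_\pm\langle\theta,n_y\rangle|}{s^2}\ge\frac{cm}{s^2(1+\sqrt{md})}.$$

If $md\ge\xi_*/2$, the right side is at least $c/(ds^2)$. Otherwise $m/s^2\ge\xi_*/2$, and it is at least $c$. In either case it is at least $\Delta=c/(1+ds^2)$, where we may assume $\Delta\le1$. Since $1/r_y(X_n)\le2$, the value of $r_y$ changes by at least $\Delta/6$. This proves (10).

Let $S_n=1+d\|X_n-y\|^2$ and $T_0=0$, and for $k\ge1$ let $T_k=\inf\{n:S_n>2^kS_0\}$. If $S_n>2^kS_0$, then $\|X_n-y\|^2>2^k\|u-y\|^2$. By Proposition 2, $\|X_n-y\|^d$ is a martingale, so the maximal inequality gives $\Pr(T_k<\infty)\le2^{-kd/2}$.

The martingale $r_y(X_n)$ takes values in $[0,\kappa]$. Its squared increments after time $T_k$ therefore have expected sum at most $\kappa^2\Pr(T_k<\infty)$. For $T_k\le n<T_{k+1}$ we have $S_n\le2^{k+1}S_0$. By (10), the expected number of active steps is at most

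$$CS_0^2\sum_{k\ge0}4^k\Pr(T_k<\infty).$$

For $d\ge5$ the sum is at most $\sum_k2^{-k/2}$. For $d\in\{3,4\}$ it has at most $C$ nonzero terms, since $S_n\le1+16\kappa^2$. This proves the bound on the number of steps, and in particular the algorithm halts almost surely.

It remains to find the acceptance probability. Suppose that a block has $J=\infty$. Since $\eta_0=1/4$ and $\eta_{j+1}\ge\eta_j/2$, Lemma 2 applies inductively to all later steps until absorption. Since $\sum_j\eta_j<\infty$, the walk converges and stays away from $y$. Its limit lies on $\partial K$, because $\xi(X_n)\to0$ and (8) holds.

By Proposition 1, $a(X_n,y)\to0$ whenever the algorithm rejects. When it accepts, $a(X_n,y)=1$ eventually. As $a(X_n,y)$ is a bounded martingale, the acceptance probability is $a(u,y)$. □

We record two facts that serve both Theorem 1 and Theorem 2. First, by Propositions 2 and 3, a trial of Algorithm 2 accepts its proposal $y$ with probability $a(x,y)$. By Proposition 1 the output is exact, and each trial succeeds with probability $1/2$. By Wald's identity, it suffices to bound the expected number of steps in one trial.

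Second, let $L_u(\theta)$ be the length of the ray from $u$ to $\partial K$ in direction $\theta$. Let $z$ now be a boundary point nearest to $u$, and put $w=z-\kappa n_z$. Then $u-w=(\kappa-\delta(u))n_z$ and $K\subset\overline B(w,\kappa)$. Hence

$$L_u(\theta)\le2\kappa|\langle\theta,n_z\rangle|+\sqrt{2\kappa\delta(u)}.$$

The moments of $\sqrt d\,\langle\theta,n_z\rangle$ are bounded uniformly in $d$, so

$$\int(1+d\|u-y\|^2)^k\,V_u(dy)\le C(1+d\delta(u))^k,\qquad k\in\{2,4\}.\tag{11}$$

**Proof of Theorem 1.** Write $\delta=\delta(x)$ and $L=L_x$. Let $y=x+L(\vartheta)\vartheta$ be the proposal, with $\vartheta\sim\upsilon_d$. Along the chord from $y$ through $x$, the function $r_y$ is proportional to the distance from $y$, and it is at most $\kappa$ at the far end. Thus

$$r_y(x)\le\frac{\kappa L(\vartheta)}{L(\vartheta)+L(-\vartheta)}.$$

Since $\kappa/2<r_0<1$, the event $r_y(x)>r_0$ implies

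$$f(\vartheta):=\log L(\vartheta)-\log L(-\vartheta)>\log\frac{r_0}{\kappa-r_0}>0.$$

The spherical gradient of $\log L$ has norm $\tan\angle(\vartheta,n_y)$, and

$$\langle\vartheta,n_y\rangle\ge\max\left\{\frac\delta{L(\vartheta)},\frac{L(\vartheta)}{2\kappa}\right\}\ge\sqrt{\frac\delta{2\kappa}}.$$

So $f$ is Lipschitz with constant $\sqrt{8\kappa/\delta}$. It is odd and hence has median zero. Lévy's inequality states that a 1-Lipschitz function on $\mathbb S^{d-1}$ exceeds its median by $t$ with probability at most $e^{-(d-2)t^2/2}$ (Ledoux, 2001, Section 2.1). Therefore $\Pr(r_y(x)>r_0)\le e^{-cd\delta}$. By Proposition 3, (11) and the Cauchy–Schwarz inequality, this event contributes at most

$$C(1+d\delta)^2e^{-cd\delta/2}\le C$$

to the expected number of steps.

Now fix $y$ with $r_y(x)\le r_0$. By Lemma 2, $\xi(x)>\xi_*$, so the test begins with a single step in $B_y$. It either accepts or moves to $v_+$, where $\lambda_+=s^2(1/r_y(x)-1)/(2b)$ and $b=\langle\theta,n_y\rangle$. With $\chi$ the angle between $\theta$ and $x-y$,

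$$\|v_+-y\|=\frac{s^2}{\|x-y+\lambda_+\theta\|}\le\frac{s^2}{\lambda_+\sin\chi}\le\frac{2b}{(1-r_0)\sin\chi}.$$

Both $\mathrm Eb^4$ and $\mathrm E\cos^4\chi$ are at most $3/d^2$. In particular, $\sin^2\chi<1/2$ has probability at most $12/d^2$, and on this event we use $\|v_+-y\|\le2$. It follows that $\mathrm E(1+d\|v_+-y\|^2)^2\le C$. Proposition 3, applied from $v_+$, bounds the expected number of remaining steps by $C$. □

**Proof of Theorem 2.** Let $Z_0=x,Z_1,\dots$ be the Markov chain with transitions $P_{\overline{D(u)},u}$, absorbed on $\partial K$. The balls in line 4 do not depend on $y$, and the factors $h_y(v)/h_y(u)$ of Proposition 2 telescope. Hence, restricted to interior $u$, the pair $(u,y)$ after line 4 has law

$$\Pr(Z_N\in du)\,\frac{h_y(u)}{h_y(x)}\,V_x(dy)=\Pr(Z_N\in du)\,V_u(dy).$$

By Proposition 3 and (11), line 5 takes on average at most $C\,\mathrm E(1+d\delta(Z_N))^2$ steps.

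Put $\Phi(u)=\kappa^2-(\kappa-\delta(u))^2$, so that $\delta\le\Phi\le2\kappa\delta$. Fix an interior point $u$ and take $w$ as in the derivation of (11). For $v\in K$ we have $\delta(v)\le\kappa-\|v-w\|$, and hence

$$0\le\Phi(v)\le\kappa^2-\|v-w\|^2.$$

On $\partial D(u)$ the right side is an affine function of $v$. By (2), under $P_{\overline{D(u)},u}$ it has mean $\Phi(u)-m$ and variance $4\|q(u)-w\|^2m/d\le4\kappa^2m/d$, where $m=m(u)$. In particular $m\le\Phi(u)$, while (8) gives $m\ge\Phi(u)/(4\kappa^2)$. Thus

$$\mathrm E[\Phi(Z_{n+1})^2\mid Z_n=u]\le\left(1-\frac1{4\kappa^2}\right)\Phi(u)^2+\frac{4\kappa^2\Phi(u)}d\le\left(1-\frac1{8\kappa^2}\right)\Phi(u)^2+\frac C{d^2}.$$

This also holds on $\partial K$, where $\Phi=0$. By iteration and the choice of $N$,

$$d^2\,\mathrm E\Phi(Z_N)^2\le\frac{d^2\Phi(x)^2}{(1+d\,m(x))^2}+C\le C.$$

A trial therefore takes on average at most $N+C\le C\log(2+d\delta(x))$ steps. □

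**Proof of Theorem 3.** We first construct dented balls. Since $R>2$, we can choose $\alpha\in(R/2,R-1)$. Choose $\varepsilon\in(0,1/2)$ with $\alpha(2-3\varepsilon)^2/2>R(1+2\varepsilon)^2$. There is a smooth function $\Psi\ge0$, compactly supported in an interval $(2\varepsilon,M)$, such that

$$R-\kappa\le\Psi''\le\alpha,\qquad \Psi(2)>R(1+2\varepsilon)^2.\tag{12}$$

To obtain it, start with $\alpha(t-3\varepsilon)_+^2/2$ for $t\le3$. Continue as a $C^1$ function with second derivative $R-\kappa<0$ until the slope is negative and $\Psi=\Psi'^2/(2\alpha)$. Continue with second derivative $\alpha$ until value and slope vanish together, extend by zero, and mollify.

Let $\gamma>0$ satisfy $\gamma^2\le c_0(1-\rho)$. Here $c_0=c_0(R,\kappa)$ is so small that

$$M\gamma<1,\qquad \cos\gamma>\rho,\qquad \gamma^2\max\Psi<\min\{R-1-\alpha,\ R(1-\rho)\}.$$

Put $\psi(\phi)=\gamma^2\Psi(\phi/\gamma)$. For a pole $\zeta\in\mathbb S^{d-1}$ define

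$$H(n)=R-\psi(\phi),\qquad \phi=\angle(n,\zeta),\quad n\in\mathbb S^{d-1}.$$

With $\nabla^2$ the spherical Hessian, the eigenvalues of $\nabla^2H+HI$ are $R-\psi-\psi''$ and $R-\psi-\psi'\cot\phi$. By (12), $\psi''$ and its average $\psi'(\phi)/\phi$ lie in $[R-\kappa,\alpha]$. On the support of $\psi$ we have $0<\phi\cot\phi\le1$. Hence all eigenvalues lie in $[1,\kappa]$.

Thus $H$ is the support function of a body $K_\zeta\in\mathcal K_{d,\kappa}$, with these eigenvalues as radii of curvature (Schneider, 2014, Section 2.5). Since $R\rho<H\le R$, we have $K_\zeta\subset K$, and $x$ is interior to $K_\zeta$. Every point of $\partial K$ whose angle with $\zeta$ lies outside $(2\varepsilon\gamma,M\gamma)$ belongs to $\partial K_\zeta$, with the same normal. In particular, $\partial K_\zeta$ contains the cap

$$A_\zeta=\{y\in\partial K:\angle(y,\zeta)\le\varepsilon\gamma\}.$$

Next we show that the dent shields this cap. Let $W$ start at $x$, and let $\tau'$ and $\tau$ be its hitting times of the spheres of radii $R\cos\gamma$ and $R$. Put

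$$G=\{|\angle(W_{\tau'},W_\tau)-\gamma|>\varepsilon\gamma\}.$$

Given $W_{\tau'}$, the vector $W_\tau/R$ is PKBD with concentration $\cos\gamma$. By (2), $\cos\angle(W_{\tau'},W_\tau)$ has mean $\cos\gamma$ and variance $\sin^2\gamma/d$. On $G$ it differs from its mean by at least $\varepsilon\gamma\sin(\gamma/2)\ge\varepsilon\gamma^2/4$. Chebyshev's inequality gives

$$\Pr(G)\le\frac{16}{\varepsilon^2d\gamma^2}.\tag{13}$$

Suppose that $W_\tau\in A_\zeta$ and $G$ fails. Then $|\angle(W_{\tau'},\zeta)-\gamma|\le2\varepsilon\gamma$. Let $n$ be the unit vector at angle $2\gamma$ from $\zeta$ on the meridian through the direction of $W_{\tau'}$. Its angle with $W_{\tau'}$ is at most $(1+2\varepsilon)\gamma$, so by (12),

$$\langle W_{\tau'},n\rangle\ge R\cos\gamma\,\cos((1+2\varepsilon)\gamma)\ge R-R(1+2\varepsilon)^2\gamma^2>H(n).$$

Thus $W_{\tau'}\notin K_\zeta$. On the other hand, a path that first meets $\partial K_\zeta$ in $A_\zeta$ does so at time $\tau$ and has $W_{\tau'}\in K_\zeta$. Consequently

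$$P_{K_\zeta,x}(A_\zeta)\le\Pr(G,\ W_\tau\in A_\zeta).\tag{14}$$

Now run the sampler on the ball $K$. Its output $Y$ lies on $\partial K$ almost surely. Let $E_\gamma$ be the event that no query returns a point whose angle with $Y$ lies in

$$I_\gamma=(\varepsilon\gamma,(M+\varepsilon)\gamma).$$

On $E_\gamma\cap\{Y\in A_\zeta\}$, every returned point has an angle with $\zeta$ outside $(2\varepsilon\gamma,M\gamma)$. As $K_\zeta\subset K$, all answers, including those for lines that miss $K$, are then also the correct answers for $K_\zeta$. With the same random numbers, the sampler therefore makes the same queries and returns the same output on $K_\zeta$. The hypothesis and (14) give

$$\Pr(E_\gamma,\ Y\in A_\zeta)\le\Lambda P_{K_\zeta,x}(A_\zeta)\le\Lambda\Pr(G,\ W_\tau\in A_\zeta).$$

Integrate the two outer terms over $\zeta\sim\upsilon_d$. The measure of $\{\zeta:y\in A_\zeta\}$ is positive and the same for all $y\in\partial K$, so it cancels. By (13),

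$$\Pr(E_\gamma)\le\frac{16\Lambda}{\varepsilon^2d\gamma^2}.$$

Hence, whenever $32\Lambda/(\varepsilon^2d)\le\gamma^2\le c_0(1-\rho)$, with probability at least $1/2$ some query returns a point whose angle with $Y$ lies in $I_\gamma$. Along a geometric sequence of values $\gamma$ with ratio $(M+\varepsilon)/\varepsilon$, the intervals $I_\gamma$ are disjoint. The admissible range contains at least $c\log(d(1-\rho)/\Lambda)-C$ terms of this sequence. Summing over them proves the theorem. □

**Proof of Corollary 1.** The upper bounds follow from Theorems 1 and 2, since $\delta(x)\le\kappa$. For the lower bound, take $R=(2+\kappa)/2$, $\rho=0$ and $\Lambda=1$ in Theorem 3. □
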